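# Inductive Inference with Semantically Converging Additional Information

Claude

*Autonomous unpublished manuscript*

Fulk studied the identification of a language from positive examples together with a sequence of grammars, all but finitely many of which generate its complement. He proved that such a sequence is less useful than one fixed grammar for the complement, and left open whether it is more useful than negative examples. We show that it is not. More generally, if almost all grammars in the sequence make at most $m$ errors, the sequence is exactly as useful as a list of negative examples with at most $2m$ omissions. If the errors are finite but unbounded, it is useless. We also strengthen Fulk's separation. Some class is identifiable in the limit from a single grammar with finitely many errors, but cannot be learned from a sequence of eventually correct grammars, even in the behaviorally correct sense with any fixed number of anomalies. Finally, we determine all inclusions between the two kinds of additional information, for all error bounds.

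## 1. INTRODUCTION

Suppose that a learner is shown the members of a language and can consult an adviser about the nonmembers. One adviser eventually settles on a grammar for the complement. A second keeps rewriting the grammar, although from some point on every version is correct. A third offers no grammar and simply lists the nonmembers. The second adviser hands over infinitely many correct programs, and so appears to offer much more than the third. We show that, for identification in the limit in the sense of Gold [Gol67], the two are equally helpful.

The first kind of advice goes back to Freivalds and Wiehagen [FW79]. Fulk [Ful02] introduced the second and proved
$$\mathbf{ExGen}_{0,1}\subseteq\mathbf{CSTxtEx}\subset\mathbf{CTxtEx},$$
where the criteria correspond, from left to right, to the third, second, and first advisers. The strict inclusion is his main theorem. He left open whether the other inclusion is strict, and to our knowledge this has not been settled since. We prove that it is an equality (Corollary 1). This is the error-free case of an exact description of the second kind of advice for every error bound (Theorem 2). We then strengthen both halves of Fulk's main theorem. The inclusion survives doubling the number of errors allowed to the first adviser, and no further increase (Theorems 4 and 6). The separation holds against much more powerful learners (Theorem 5).

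Other forms of additional information have been studied by Jain and Sharma [JS91, JS93], Kaufmann and Stephan [KS01], and Jain, Stephan, and Zeugmann [JSZ21]. Data with omissions were studied by Fulk and Jain [FJ96]. Hoyrup and Rojas [HR17] showed, in a general setting, that what a *single* program adds to an enumeration of the object it computes is a bound on the Kolmogorov complexity of that object. Brattka [Bra23] relates their work to learning. Our results concern *sequences* of programs, for which this advantage disappears.

## 2. MATHEMATICAL PRELIMINARIES

Our notation mostly follows [Ful02]. For the recursion theorem with parameters and the double recursion theorem, see [Odi89, Soa87]. $N$ is the set of natural numbers, and $N_l=\{x\mid x<l\}$. The letters $a,b$ range over $N\cup\{*\}$, and other numerical variables range over $N$. We put $n<*$ and $2\cdot *=*$. We write $X=^aY$, and call $X$ an $a$-variant of $Y$, if the symmetric difference of $X$ and $Y$ has at most $a$ elements (is finite, if $a=*$). The complement of $X$ is $\overline X$, and $X\oplus Y=\{2x\mid x\in X\}\cup\{2y+1\mid y\in Y\}$. We fix a recursive pairing bijection $\langle\cdot,\cdot\rangle$. The symbol $\subset$ denotes proper inclusion, and "almost all" means all but finitely many.

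$\mathscr E$ and REC are the classes of r.e. and of recursive sets. $W_i$ is the set generated by grammar $i$ in a fixed acceptable numbering, and $W_{i,s}$ is the finite part enumerated in $s$ steps.

The *content* of a sequence over $N\cup\{\#\}$ is the set of numbers occurring in it. A *text* for $L$ is an infinite sequence with content $L$. An *informant* for $L$ lists all numbers, each labeled according to its membership in $L$. We fix texts $T_k$ for $W_k$ that are recursive uniformly in $k$. The first $s$ terms of $T$ form $T[s]$. Juxtaposition denotes concatenation, and $p^t$ and $p^\infty$ denote constant sequences. In a *pair* of finite sequences, both members always have the same length.

Machines are total recursive. A machine $\mathbf M$ with one input $T$ makes the conjectures $\mathbf M(T[s])$. A machine with two inputs $T,G$ makes the conjectures $\mathbf M(T[s],G[s])$. It *converges* if its conjectures are eventually constant.

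DEFINITION 1 [Gol67, CL82, CS83]. A sequence of conjectures is $\mathbf{Ex}^b$-*successful* for $L$ if it converges to a grammar for a $b$-variant of $L$. It is $\mathbf{Bc}^b$-*successful* for $L$ if almost all of its terms are grammars for $b$-variants of $L$.

We let $\mathbf J$ range over these criteria, and we omit superscripts equal to $0$. A class $\mathscr L\subseteq\mathscr E$ is in $\mathbf{TxtJ}$ (respectively, $\mathbf{InfJ}$) if some machine is $\mathbf J$-successful on every text (informant) for every $L\in\mathscr L$. $\mathbf{ExGen}_{0,1}$ consists of the subclasses of REC that are in $\mathbf{InfEx}$.

### 2.1. Learning with Additional Information

DEFINITION 2. An infinite sequence $G$ is

- $\mathbf C^a$-*advice* for $L$ if it is a sequence of grammars converging to some $g$ with $W_g=^a\overline L$;
- $\mathbf{CS}^a$-*advice* for $L$ if it is a sequence of grammars with $W_{G(i)}=^a\overline L$ for almost all $i$;
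- $\mathbf O^n$-*advice* for $L$ if it is a text for a subset of $\overline L$ that omits at most $n$ elements of $\overline L$.

DEFINITION 3. Let $\alpha$ be one of these forms of advice. A class $\mathscr L\subseteq\mathrm{REC}$ is in $\alpha\mathbf{TxtJ}$ if some machine is $\mathbf J$-successful for $L$ on $(T,G)$ whenever $L\in\mathscr L$, $T$ is a text for $L$, and $G$ is $\alpha$-advice for $L$.

The criteria $\mathbf C^n\mathbf{TxtEx}$ and $\mathbf{CSTxtEx}$ are those of [Ful02].[^1] We restrict attention to REC because a nonrecursive r.e. language has no $\mathbf{CS}^*$-advice. An informant amounts to a text for $L$ and a text for $\overline L$, so $\mathbf O^0\mathbf{TxtEx}=\mathbf{ExGen}_{0,1}$.

[^1]: We read the two inputs at the same rate, as is done in the proof of Theorem 1 of [Ful02]. The definition of convergence printed there is an iterated limit, first along $G$ and then along $T$. Taken literally, it would put REC in $\mathbf{CSTxtEx}$, contrary to that theorem. Indeed, the inner limit can answer halting questions. It can therefore find the least $e$ such that $W_e$ contains $\mathrm{content}(T[s])$ and avoids every $W_{G(i)}$, $i<s$, that avoids $\mathrm{content}(T[s])$. For large $s$, this is the least grammar for $L$.

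Our main argument does not require the advice to describe the complement, so we give it in a wider setting.

DEFINITION 4. A *problem* consists of a class $\mathscr L\subseteq\mathscr E$ and, for each $L\in\mathscr L$, a set $S_L\subseteq N$ of correct answers and a nonempty family $\mathscr A_L\subseteq\mathscr E$. A machine *solves* the problem if it converges on $(T,G)$ to a member of $S_L$ whenever $L\in\mathscr L$, $T$ is a text for $L$, and $W_{G(i)}\in\mathscr A_L$ for almost all $i$.

A finite set is *plausible* for $L$ if it is contained in a member of $\mathscr A_L$. The problem is *patchable* if, for each $L\in\mathscr L$, there is an r.e. set $B_L$ such that $B_L\cup D\in\mathscr A_L$ for every $D$ plausible for $L$.

None of $S_L$, $\mathscr A_L$, and $B_L$ need depend effectively on $L$.

DEFINITION 5. A *refutation system* consists of an effective list of *candidates* $c$, a finite set $Q_c$ and a number $e_c$ computed from each $c$, and an r.e. set $R$ of triples $(c,P,D)$ in which $P$ and $D$ are finite sets.

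Relative to a language $L$, we call $c$ *active* if $Q_c\subseteq L$. We say that a set $A$ *refutes* $c$ if some $(c,P,D)\in R$ has $P\subseteq L$ and $D\subseteq A$. The system is *adequate* for a problem if the following hold relative to each $L\in\mathscr L$.

(R1) Some active candidate is refuted by no member of $\mathscr A_L$.

(R2) Each active candidate $c$ with $e_c\notin S_L$ is refuted by every member of $\mathscr A_L$.

These conditions refer to the sets in $\mathscr A_L$, and not to their grammars.

### 2.2. Standard Tools

The first tool is the locking sequence lemma of Blum and Blum [BB75], stated for two inputs.

LEMMA 1. *Let $\Sigma,\Gamma\subseteq N\cup\{\#\}$ be nonempty. Suppose that $\mathbf M$ converges whenever its inputs have ranges $\Sigma$ and $\Gamma$. Then there is a pair $(\sigma,\gamma)$ over $\Sigma$ and $\Gamma$, called a locking pair, such that $\mathbf M(\sigma\tau,\gamma\delta)=\mathbf M(\sigma,\gamma)$ for every pair $(\tau,\delta)$ over $\Sigma$ and $\Gamma$.*

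*Proof.* Otherwise, alternately append a pair that changes the conjecture and the next terms of fixed enumerations of $\Sigma$ and $\Gamma$. The resulting inputs have ranges $\Sigma$ and $\Gamma$, and $\mathbf M$ diverges on them. ∎

The second tool is the search commonly used to find locking sequences, as in [Ful90].

LEMMA 2. *Suppose that each item of an effective list has a computable answer, an activation condition, and an elimination condition, both conditions being uniformly r.e. in the input. Call an item a survivor if it is activated and never eliminated. Then some machine converges to the answer of the least survivor whenever a survivor exists.*

*Proof.* At time $s$, among the first $s$ items, take the least one that has been seen to be activated and has not been seen to be eliminated. Output its answer, or $0$ if there is no such item. The status of each item changes at most twice. ∎

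For inputs $T,G$ and $s\geq1$, we use throughout the notation
$$P_s=\mathrm{content}(T[s]),\qquad g_s=G(s-1),\qquad V_s=W_{g_s,s}-P_s.$$
If $T$ is a text for $L$ and $G$ is $\mathbf C^a$-advice for $L$ with limit $g$, then $W_g\cap L$ is finite. Hence, for almost all $s$,
$$g_s=g,\qquad W_g-P_s=W_g-L,\qquad V_s=W_{g,s}-L. \tag{1}$$

The last tool is the usual correction of a conjecture by the data [CL82, CS83].

LEMMA 3. $\mathbf C^n\mathbf{TxtEx}^*\subseteq\mathbf C^n\mathbf{TxtBc}^n$ *and* $\mathbf{CSTxtEx}^*\subseteq\mathbf{CSTxtBc}$.

*Proof.* For the first inclusion, replace the conjecture $e$ made at time $s$ by a grammar for $(W_e-V_s)\cup P_s$. By (1), this eventually introduces no new errors. It also eventually corrects each of the finitely many errors of the final conjecture, except for those in $\overline L-W_g$, of which there are at most $n$.

For the second inclusion, use in place of $V_s$ the union of those $W_{G(i),s}$, $i<s$, that avoid $P_s$, as in Theorem 2 of [Ful02]. Only finitely many $i$ have $W_{G(i)}\cap L\neq\varnothing$, and each of them is eventually excluded. So this union is eventually contained in $\overline L$, and it contains any given element of $\overline L$ for almost all $s$. ∎

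## 3. RESULTS

We first show that, in a patchable problem, a learner can use the advice only through the sets it generates. The proof uses a grammar that imitates one set until the learner reacts to that very grammar, and then switches to another set. Such switching is familiar from proofs of the Rice–Shapiro and Kreisel–Lacombe–Shoenfield theorems; see [HR17]. Here it lets us test a locking pair without knowing which grammars are legitimate advice.

THEOREM 1. *A patchable problem is solvable if and only if it has an adequate refutation system.*

*Proof.* Suppose first that an adequate system is given. Apply Lemma 2 to the items $(c,r)$, where $c$ is a candidate and $r\in N$. The item has answer $e_c$. It is activated if $Q_c\subseteq L$, and it is eliminated if $W_{G(i)}$ refutes $c$ for some $i\geq r$. The candidate given by (R1), together with a sufficiently large $r$, is a survivor. If $(c,r)$ is any survivor, choose $i\geq r$ with $W_{G(i)}\in\mathscr A_L$. This set does not refute $c$, so $e_c\in S_L$ by (R2).

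Conversely, suppose that $\mathbf M$ solves the problem. The candidates are the triples $c=(\sigma,\gamma,d)$, where $(\sigma,\gamma)$ is a pair consisting of a text segment and a sequence of grammars, and $d\in N$. Put
$$Q_c=\mathrm{content}(\sigma),\qquad e_c=\mathbf M(\sigma,\gamma).$$
By the recursion theorem with parameters, we can compute from $c,j,k$ a grammar $p=p(c,j,k)$ that behaves as follows.

> For $t=0,1,2,\ldots$, enumerate $W_{j,t}$ and test whether $\mathbf M(\sigma T_k[t],\gamma p^t)\neq e_c$. At the first $t$ for which this holds, leave the loop and enumerate $W_d$.

Let $t(c,j,k)$ be this first $t$, if it exists. This is a partial recursive function, and
$$W_p=\begin{cases}W_{j,t}\cup W_d,&\text{if }t=t(c,j,k)\text{ is defined},\\ W_j,&\text{otherwise.}\end{cases}\tag{2}$$
Let $R$ consist of the triples
$$\bigl(c,\ \mathrm{content}(T_k[t]),\ W_{j,t}\bigr)$$
for which $t=t(c,j,k)$ is defined. This set is r.e. Fix $L\in\mathscr L$.

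CLAIM 1. *Condition* (R1) *holds.*

*Proof.* Apply Lemma 1 with $\Sigma=L\cup\{\#\}$ and $\Gamma=\{i\mid W_i\in\mathscr A_L\}$ to obtain a locking pair $(\sigma,\gamma)$. Let $W_d=B_L$. Then $c=(\sigma,\gamma,d)$ is active.

Suppose that a member of $\mathscr A_L$ refutes $c$. Then there are $j,k$ such that $t=t(c,j,k)$ is defined, $\mathrm{content}(T_k[t])\subseteq L$, and $W_{j,t}$ is plausible for $L$. By (2) and patchability, $p=p(c,j,k)$ satisfies
$$W_p=W_{j,t}\cup B_L\in\mathscr A_L.$$
Thus $(T_k[t],p^t)$ is a pair over $\Sigma$ and $\Gamma$. Appending it to $(\sigma,\gamma)$ changes the conjecture, which is impossible for a locking pair. ∎

CLAIM 2. *Condition* (R2) *holds.*

*Proof.* Let $c=(\sigma,\gamma,d)$ be active with $e_c\notin S_L$, and let $A\in\mathscr A_L$. Choose $j,k$ with $W_j=A$ and $W_k=L$, and let $p=p(c,j,k)$.

Suppose that $t(c,j,k)$ is undefined. Then $W_p=A$ by (2), and $\sigma T_k$ is a text for $L$. So $\mathbf M$ must converge on $(\sigma T_k,\gamma p^\infty)$ to a member of $S_L$. But on these inputs it converges to $e_c$, a contradiction.

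Hence $t=t(c,j,k)$ is defined. Since $\mathrm{content}(T_k[t])\subseteq L$ and $W_{j,t}\subseteq A$, the set $A$ refutes $c$. ∎

The two claims show that the system is adequate. ∎

We can now determine the value of $\mathbf{CS}^a$-advice for every $a$.

THEOREM 2. *For all $m\in N$ and $b\in N\cup\{*\}$,*

(a) $\mathbf{CS}^m\mathbf{TxtEx}^b=\mathbf O^{2m}\mathbf{TxtEx}^b$;

(b) $\mathbf{CS}^*\mathbf{TxtEx}^b=\{\mathscr L\subseteq\mathrm{REC}\mid\mathscr L\in\mathbf{TxtEx}^b\}$.

*Proof.* For $\mathscr L\subseteq\mathrm{REC}$, membership in $\mathbf{CS}^a\mathbf{TxtEx}^b$ means solvability of the problem given by
$$S_L=\{e\mid W_e=^bL\},\qquad\mathscr A_L=\{A\mid A=^a\overline L\}.$$
A finite set $D$ is plausible exactly when $\mathrm{card}(D\cap L)\leq a$. So the problem is patchable, with $B_L=\overline L$, and Theorem 1 applies.

CLAIM 3. $\mathbf{CS}^m\mathbf{TxtEx}^b\subseteq\mathbf O^{2m}\mathbf{TxtEx}^b$.

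*Proof.* Take an adequate system for $a=m$. Suppose that we receive a text for $L\in\mathscr L$ and $\mathbf O^{2m}$-advice with content $A_0$. Apply Lemma 2 to the candidates $c$, with answers $e_c$ and activation conditions $Q_c\subseteq L$. Eliminate $c$ if some $(c,P,D)\in R$ satisfies
$$P\subseteq L\quad\text{and}\quad\mathrm{card}(D-A_0)\leq m.$$
This condition is r.e. in the inputs. Since $A_0\subseteq\overline L$, every such $D$ is plausible. Therefore the candidate given by (R1) survives.

The set $\overline L-A_0$ has at most $2m$ elements. It thus has a subset $E$ with $\mathrm{card}(E)\leq m$ and $A_0\cup E=^m\overline L$. By (R2), every active $c$ with $e_c\notin S_L$ is refuted by $A_0\cup E$. The triple witnessing this has $D-A_0\subseteq E$, so it eliminates $c$. Hence every survivor has a correct answer. ∎

CLAIM 4. $\mathbf O^{2m}\mathbf{TxtEx}^b\subseteq\mathbf{CS}^m\mathbf{TxtEx}^b$.

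*Proof.* Let $\mathbf M$ witness $\mathscr L\in\mathbf O^{2m}\mathbf{TxtEx}^b$. We construct an adequate system for $a=m$. The candidates are the pairs $c=(\sigma,\gamma)$ of text segments, with $Q_c=\mathrm{content}(\sigma)$ and $e_c=\mathbf M(\sigma,\gamma)$. The set $R$ consists of

(i) the triples $(c,\{x\},\varnothing)$ with $x\in\mathrm{content}(\gamma)$;

(ii) the triples $(c,P,D)$ such that, for every $E\subseteq D$ with $\mathrm{card}(E)\leq m$, some pair $(\tau,\delta)$ satisfies
$$\mathrm{content}(\tau)\subseteq P,\qquad\mathrm{content}(\delta)\subseteq D-E,\qquad\mathbf M(\sigma\tau,\gamma\delta)\neq e_c.$$

Each $D$ has finitely many subsets, so $R$ is r.e. Fix $L\in\mathscr L$.

For (R1), let $c$ be a locking pair over $L\cup\{\#\}$ and $\overline L\cup\{\#\}$. It is active, and no triple of type (i) refutes it. Suppose that a triple $(c,P,D)$ of type (ii) has $P\subseteq L$ and $D$ plausible. Taking $E=D\cap L$ contradicts the locking property.

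For (R2), let $c=(\sigma,\gamma)$ be active with $e_c\notin S_L$, and let $A=^m\overline L$. If $\mathrm{content}(\gamma)$ meets $L$, then $A$ refutes $c$ by a triple of type (i). Assume, then, that $\mathrm{content}(\gamma)\subseteq\overline L$.

Let $\mathscr K=\{E\subseteq N\mid\mathrm{card}(E)\leq m\}$. For $E\in\mathscr K$, follow $\sigma$ by a text for $L$, and follow $\gamma$ by a text for $A-(L\cup E)$. The second sequence is $\mathbf O^{2m}$-advice for $L$, so $\mathbf M$ eventually abandons $e_c$. We obtain a pair $(\tau_E,\delta_E)$ with
$$\mathrm{content}(\tau_E)\subseteq L,\qquad\mathrm{content}(\delta_E)\subseteq A-E,\qquad\mathbf M(\sigma\tau_E,\gamma\delta_E)\neq e_c.$$

The family $\mathscr K$ is closed in Cantor space, and hence compact. For each $E\in\mathscr K$, the sets disjoint from $\mathrm{content}(\delta_E)$ form an open neighborhood of $E$. So there are $E_1,\ldots,E_r\in\mathscr K$ such that every member of $\mathscr K$ avoids some $\mathrm{content}(\delta_{E_i})$. Put
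$$P=\bigcup_{i=1}^r\mathrm{content}(\tau_{E_i}),\qquad D=\bigcup_{i=1}^r\mathrm{content}(\delta_{E_i}).$$
Then $(c,P,D)$ is of type (ii), $P\subseteq L$, and $D\subseteq A$. Thus $A$ refutes $c$. ∎

This proves (a). For (b), take an adequate system for $a=*$. Search as in Claim 3, but eliminate $c$ whenever some $(c,P,D)\in R$ has $P\subseteq L$. This requires only a text for $L$. Every finite set is plausible, so the candidate given by (R1) survives. Every survivor has a correct answer by (R2). Hence $\mathscr L\in\mathbf{TxtEx}^b$. The reverse inclusion follows by ignoring the advice. ∎

The case $m=b=0$ answers Fulk's question.

COROLLARY 1. $\mathbf{CSTxtEx}=\mathbf{ExGen}_{0,1}$.

The same phenomenon occurs when almost every piece of advice is itself a correct answer, or even a decision procedure for the language.

THEOREM 3. (a) *Let $\mathscr L\subseteq\mathscr E$. Suppose that some machine is $\mathbf{Ex}^b$-successful for $L$ whenever it receives a text for $L\in\mathscr L$ and a sequence of grammars almost all of which generate $L$. Then $\mathscr L\in\mathbf{TxtEx}^b$.*

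(b) *Let $\mathscr L\subseteq\mathrm{REC}$. Suppose that some machine makes only finitely many distinct conjectures, at least one of them a grammar for $L$, whenever it receives a text for $L\in\mathscr L$ and a sequence of grammars almost all of which generate $L\oplus\overline L$. Then $\mathscr L\in\mathbf{ExGen}_{0,1}$.*

*Proof.* A problem in which each $\mathscr A_L$ is a singleton $\{A_L\}$ is patchable, with $B_L=A_L$. If it is solvable, Theorem 1 gives an adequate system. Given texts for $L$ and $A_L$, we can then converge to a member of $S_L$ by Lemma 2, eliminating the candidates that $A_L$ refutes. Taking $A_L=L$ proves (a).

For (b), take $A_L=L\oplus\overline L$, and let $S_L$ consist of the upper bounds on the least grammar for $L$. The running maximum of the given machine's conjectures solves this problem. From an informant we can therefore find some $u\in S_L$ in the limit. We can then also find, in the limit, the finite set $\{i\leq u\mid W_i\subseteq L\}$. The union of these $W_i$ is $L$, and a grammar for it can be computed from that finite set. ∎

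The last step is the standard amalgamation argument. Two examples mark the limits of the results so far.

First, Corollary 1 has no analogue for $\mathbf{Bc}$. Fulk's class $\{X\oplus\overline X\mid X\in\mathrm{REC}\}$ is in $\mathbf{CSTxtBc}$: exchange $2x$ with $2x+1$ in the set generated by the latest advice. It is not in $\mathbf{InfBc}$. Otherwise, by taking $X$ to be the graph of a function, we could $\mathbf{Bc}$-identify all total recursive functions, which is impossible [CS83].

Second, patchability cannot be dropped from Theorem 1. The following example is in the spirit of Friedberg's counterexample, discussed in [HR17]. Let $\mathscr L$ consist of $N$ and the finite sets, and let $S_L$ be the set of grammars for $L$. Put $\mathscr A_L=\{N\}$ for finite $L$. Let $\mathscr A_N$ consist of those $N_x$ whose least grammar is at least $x$. There are infinitely many such $x$, since no injection $f:N\to N$ satisfies $f(x)<x$ for almost all $x$.

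For almost all $i$, we have $G(i)\in W_{G(i)}$ exactly when $L$ is finite. So Lemma 2 solves the problem with two kinds of items. An item $r\in N$ is always activated, answers with a grammar for $N$, and is eliminated if $G(i)\in W_{G(i)}$ for some $i\geq r$. A finite set $F$ is activated if $F\subseteq L$, answers with a grammar for $F$, and is eliminated if $L\not\subseteq F$. However, there is no adequate system. Every finite set is plausible for $N$, so a candidate $c$ satisfying (R1) for $N$ would occur in no triple of $R$. By (R2), $e_c$ would be a grammar for both $N$ and $Q_c$.

We now turn to Fulk's main theorem, $\mathbf{CSTxtEx}\subset\mathbf{CTxtEx}$. The next result extends its inclusion. The proof adapts the device by which Case and Lynes [CL82] showed that $\mathbf{TxtEx}^{2m}\subseteq\mathbf{TxtBc}^m$.

THEOREM 4. *For all $a$ and $\mathbf J$,* $\mathbf{CS}^a\mathbf{TxtJ}\subseteq\mathbf C^{2a}\mathbf{TxtJ}$.

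*Proof.* For $a=*$, note that $\mathbf C^*$-advice is $\mathbf{CS}^*$-advice. Let $a=m$, let $T$ be a text for $L$, and let $G$ be $\mathbf C^{2m}$-advice for $L$ with limit $g$. It suffices to compute $\mathbf{CS}^m$-advice from $T$ and $G$. Let $D_s$ consist of the $m$ least numbers outside $P_s\cup V_s$. At time $s$, supply a grammar for
$$A_s=(W_{g_s}-P_s)\cup D_s.$$

Put $H=\overline L-W_g$ and $h=\mathrm{card}(H)\leq2m$. By (1), for almost all $s$ we have $A_s=(\overline L-H)\cup D_s$, and $H$ avoids $P_s\cup V_s$. Each number outside $H$ belongs to $P_s\cup V_s$ for almost all $s$. So $D_s$ eventually always contains the $\min(h,m)$ least elements of $H$.

If $h\geq m$, then $A_s$ eventually differs from $\overline L$ in exactly $h-m\leq m$ places. If $h<m$, then eventually $\overline L\subseteq A_s\subseteq\overline L\cup D_s$. In both cases $A_s=^m\overline L$ for almost all $s$. ∎

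The class that Fulk used for his separation lies in $\mathbf{CSTxtBc}$, as noted above. The following stronger separation therefore needs a different class. Ours uses the size of the final grammar as a bound, an idea also found in [FW79, JS93, HR17]. Call $X$ *self-describing* if it is recursive and nonempty and $W_{\min(X)}=X$.

THEOREM 5. $\mathbf C^*\mathbf{TxtEx}-\bigcup_{k\in N}\mathbf{CSTxtBc}^k\neq\varnothing$.

*Proof.* Put $\mathrm{Cyl}(X)=\{\langle x,y\rangle\mid x\in X,\ y\in N\}$. For recursive $X$, let $\mu(X)$ be the least $i$ with $W_i=^*\mathrm{Cyl}(\overline X)$. Let $\mathscr L$ consist of the sets $\mathrm{Cyl}(X)$, with $X$ recursive, such that $X$ is self-describing or contains every $x>2\mu(X)$.

CLAIM 5. $\mathscr L\in\mathbf C^*\mathbf{TxtEx}$.

*Proof.* At time $s$, test whether $V_s$ contains some $\langle x,y\rangle$ with $x>2g_s$. If so, conjecture $\mathrm{Cyl}(W_e)$, where $e$ is the least first coordinate in $P_s$ (or $0$ if $P_s$ is empty). If not, conjecture
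$$\mathrm{Cyl}\bigl(\{x\leq2g_s\mid\langle x,0\rangle\in P_s\}\cup\{x\mid x>2g_s\}\bigr).$$
In the first case the grammar is computed from $e$ alone. In the second it is computed from $g_s$ and the finite set displayed.

Let $\mathrm{Cyl}(X)\in\mathscr L$ be the target, and let $g$ be the limit of the advice. Then $g\geq\mu(X)$. If $X$ contains every $x>2g$, then by (1) the test eventually always fails, and the conjectures converge correctly. Otherwise some $x>2g\geq2\mu(X)$ lies outside $X$, so $X$ is self-describing. For this $x$, the set $W_g$ contains almost all $\langle x,y\rangle$. The test therefore eventually always succeeds, and again the conjectures converge correctly. ∎

CLAIM 6. *For every $k$,* $\mathscr L\notin\mathbf{CSTxtBc}^k$.

*Proof.* Suppose that $\mathbf M$ witnesses the contrary. We construct in stages numbers $l_s$, sets $Z_s\subseteq N_{l_s}$, and pairs $(\sigma_s,\gamma_s)$ with $\mathrm{content}(\sigma_s)\subseteq\mathrm{Cyl}(N_{l_s}-Z_s)$. The construction is effective in two parameters $e,z$. By the double recursion theorem, we may choose them so that
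$$W_e=\bigcup_s(N_{l_s}-Z_s),\qquad W_z=\bigcup_sZ_s,\tag{3}$$
where the unions range over the stages that are reached. For finite $F$, let $p(F)$ be a grammar for $\mathrm{Cyl}(W_z\cup F)$, computed from $z$ and $F$. Start with $l_0=e+1$, $Z_0=N_e$, and empty $\sigma_0,\gamma_0$.

*Stage $s$.* Search for a finite set $F$ disjoint from $N_{l_s}$, a sequence $\tau$, and a number $x\geq l_s$ such that

- $\mathrm{content}(\tau)$ avoids $\mathrm{Cyl}(Z_s\cup F\cup\{x\})$, and
- the grammar $\mathbf M(\sigma_s\tau,\gamma_s\,p(F)^{|\tau|})$ enumerates at least $k+1$ elements of $\mathrm{Cyl}(\{x\})$.

If they are found, put $Z_{s+1}=Z_s\cup F\cup\{x\}$. Choose $l_{s+1}$ above all elements of $Z_{s+1}$ and all first coordinates in $\tau$. Let $\sigma_{s+1}$ be $\sigma_s\tau$ followed by all $\langle u,y\rangle$ with $u\in N_{l_{s+1}}-Z_{s+1}$ and $y\leq s$. Obtain $\gamma_{s+1}$ by extending $\gamma_s$ to the same length with copies of $p(F)$.

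Suppose that stage $s$ is reached and never ends. Then $W_z=Z_s$. Write $l=l_s$, and consider the $l+1$ sets
$$X_i=\overline{Z_s\cup\{l+i\}},\qquad0\leq i\leq l.$$
Any two of the sets $\mathrm{Cyl}(\overline{X_i})$ differ infinitely, so the numbers $\mu(X_i)$ are distinct. Hence $\mu(X_i)\geq l$ for some $i$. As $X_i$ contains every $x>2l$, the language $L=\mathrm{Cyl}(X_i)$ belongs to $\mathscr L$.

For $F=\{l+i\}$, the sequence $\gamma_s\,p(F)^\infty$ is $\mathbf{CS}$-advice for $L$. Also, $\sigma_s$ extends to a text for $L$. On some initial segment $\sigma_s\tau$ of that text, $\mathbf M$ must conjecture a $k$-variant of $L$. Then $F$, $\tau$, and any sufficiently large $x$ satisfy the search, a contradiction.

Thus every stage ends. Since $l_{s+1}>l_s$ and $Z_{s+1}\cap N_{l_s}=Z_s$, the two sets in (3) are complementary. Moreover, $\min(W_e)=e$. So $W_e$ is self-describing, and $L=\mathrm{Cyl}(W_e)\in\mathscr L$. The $\sigma_s$ form a text for $L$. Every chosen $F$ is contained in $W_z$, so every grammar in every $\gamma_s$ generates $\overline L$. Yet each stage exhibits a conjecture on these inputs that enumerates $k+1$ elements outside $L$. These conjectures occur arbitrarily late, a contradiction. ∎

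Claims 5 and 6 establish the theorem. ∎

The next result shows that the factor $2$ in Theorem 4 is exact. It also strengthens Theorem 3 of [Ful02], which separates $\mathbf C^n\mathbf{TxtEx}$ from $\mathbf C^{n+1}\mathbf{TxtEx}$. We borrow from that proof the idea of omitting a block of $n+1$ numbers.

THEOREM 6. *For every $n$,*
$$(\mathbf O^n\mathbf{TxtEx}\cap\mathbf C^n\mathbf{TxtEx})-\bigcup_{k\in N}\mathbf C^{n+1}\mathbf{TxtBc}^k\neq\varnothing.$$

*Proof.* Let $K_i=\{y\mid\lfloor y/(n+1)\rfloor=i\}$, and put
$$\mathscr H_n=\{X\oplus N\mid X\text{ is self-describing}\}\cup\{W_i\oplus\overline{K_i}\mid W_i\in\mathrm{REC}\}.$$

CLAIM 7. $\mathscr H_n\in\mathbf O^n\mathbf{TxtEx}\cap\mathbf C^n\mathbf{TxtEx}$.

*Proof.* As negative data at time $s$, use $\mathrm{content}(G[s])$ for $\mathbf O^n$-advice and $V_s$ for $\mathbf C^n$-advice. From some time on, these sets lie in $\overline L$ and increase to a set that omits at most $n$ elements of $\overline L$.

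If the negative data contain an odd number, take the least one, $2y+1$, and conjecture $W_i\oplus\overline{K_i}$, where $y\in K_i$. Otherwise conjecture $W_e\oplus N$, where $2e$ is the least even number in $P_s$ (with $e=0$ if there is none). For a language of the first kind, the negative data eventually contain no odd number. For $W_i\oplus\overline{K_i}$, they eventually contain at least one of the $n+1$ numbers $2y+1$ with $y\in K_i$, and no other odd number. In both cases the conjectures converge correctly. ∎

CLAIM 8. *For every $k$,* $\mathscr H_n\notin\mathbf C^{n+1}\mathbf{TxtBc}^k$.

*Proof.* Suppose that $\mathbf M$ witnesses the contrary. We construct $l_s$, $Z_s$, and $\sigma_s$ with the same initial values as in Claim 6, again choosing $e,z$ to satisfy (3). Let $g$ be a grammar for $W_z\oplus\varnothing$, computed from $z$.

*Stage $s$.* Search for a set $D$ of $k+1$ numbers, all at least $l_s$, and a sequence $\tau$ such that

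- $\mathrm{content}(\tau)\subseteq\overline{Z_s\cup D}\oplus N$, and
- the grammar $\mathbf M(\sigma_s\tau,g^{|\sigma_s\tau|})$ enumerates $2x$ for every $x\in D$.

If they are found, put $Z_{s+1}=Z_s\cup D$, and choose $l_{s+1}$ above all elements of $Z_{s+1}\cup\mathrm{content}(\tau)$. Let $\sigma_{s+1}$ be $\sigma_s\tau$ followed by all elements of $(N_{l_{s+1}}-Z_{s+1})\oplus N_{l_{s+1}}$.

Suppose that stage $s$ is reached and never ends. Then $W_z=Z_s$. Choose a grammar $i$ for $\overline{Z_s}$ so large that $\sigma_s$ contains no $2y+1$ with $y\in K_i$. The language $L=W_i\oplus\overline{K_i}$ belongs to $\mathscr H_n$ and contains $\mathrm{content}(\sigma_s)$. Its complement is $Z_s\oplus K_i$, so $g^\infty$ is $\mathbf C^{n+1}$-advice for $L$. On a text for $L$ extending $\sigma_s$, the machine eventually conjectures a $k$-variant of $L$. Such a set contains almost all even numbers, so the search succeeds, a contradiction.

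Thus every stage ends. As before, $W_e=\overline{W_z}$ is self-describing. The $\sigma_s$ form a text for $L=W_e\oplus N\in\mathscr H_n$, and $W_g=\overline L$. On this text and the advice $g^\infty$, infinitely many conjectures enumerate $k+1$ elements outside $L$, a contradiction. ∎

Claims 7 and 8 establish the theorem. ∎

We can now compare any two forms of advice by grammars. Put $w(\mathbf C^a)=a$ and $w(\mathbf{CS}^a)=2a$.

COROLLARY 2. *Let $\alpha$ and $\beta$ be among the forms $\mathbf C^a$ and $\mathbf{CS}^a$, $a\in N\cup\{*\}$.*

(a) *Suppose that $w(\beta)\leq w(\alpha)$, and that $\alpha$ is a $\mathbf{CS}$-form or $\beta$ is a $\mathbf C$-form. Then $\alpha\mathbf{TxtJ}\subseteq\beta\mathbf{TxtJ}$ for every $\mathbf J$.*

(b) *In every other case, a single class in $\alpha\mathbf{TxtEx}$ lies outside $\beta\mathbf{TxtJ}$ for every $\mathbf J$ other than $\mathbf{Bc}^*$.*

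*In particular, $\mathbf{CS}^m\mathbf{TxtEx}\subset\mathbf C^n\mathbf{TxtEx}$ if $n\leq2m$, and the two are incomparable if $n>2m$.*

*Proof.* (a) If the two forms are of the same kind, then all $\beta$-advice is $\alpha$-advice. The remaining case follows from this and Theorem 4.

(b) If $\alpha$ is a $\mathbf C$-form and $\beta$ is a $\mathbf{CS}$-form, then $\mathbf C^*\mathbf{TxtEx}\subseteq\alpha\mathbf{TxtEx}$ and $\beta\mathbf{TxtJ}\subseteq\mathbf{CSTxtJ}$. Apply Theorem 5 and Lemma 3.

Otherwise $n=w(\alpha)$ is finite and $w(\beta)\geq n+1$. Then $\mathscr H_n\in\alpha\mathbf{TxtEx}$ by Claim 7, together with Theorem 2(a) if $\alpha$ is a $\mathbf{CS}$-form. By (a), $\beta\mathbf{TxtJ}\subseteq\mathbf C^{n+1}\mathbf{TxtJ}$. Apply Claim 8 and Lemma 3. ∎

Neither Theorem 5 nor Theorem 6 extends to $\mathbf{Bc}^*$. By Theorem 4, it is enough to see that $\mathrm{REC}\in\mathbf{CS}^m\mathbf{TxtBc}^*$ for every $m$. This follows by Harrington's method (see [CS83]). At time $s$, conjecture $\bigcup_tW_{j(t),t}$, where $j(t)$ is the least $j\leq t$ such that
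$$P_s\subseteq W_{j,t}\quad\text{and}\quad\mathrm{card}(W_{j,t}\cap W_{g_s,t})\leq m.$$
Values of $t$ with no such $j$ are skipped. Let $j_0$ be a grammar for $L$. For all large $s$, we have $W_{g_s}=^m\overline L$, and every $j\leq j_0$ with $P_s\subseteq W_j$ satisfies $L\subseteq W_j$. For these $s$, the sequence $j(t)$ converges to some $j\leq j_0$ with $L\subseteq W_j$ and $\mathrm{card}(W_j\cap W_{g_s})\leq m$. Then $W_j=^{2m}L$, and the conjecture is a finite variant of $W_j$.

## 4. CONCLUSIONS

We have determined what a semantically converging sequence of grammars for the complement contributes to identification in the limit. It is worth exactly an informant when the grammars are eventually correct (Corollary 1). It is worth negative examples with at most $2m$ omissions when they eventually make at most $m$ errors, and nothing when their errors are finite but unbounded (Theorem 2). These results come from a characterization that applies to every patchable problem (Theorem 1).

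A sequence that settles on one grammar can stand in for a semantically converging one with up to twice as many errors, and no more (Theorems 4 and 6). Even with arbitrarily many finite errors, it allows some class to be identified that a semantically converging sequence does not make behaviorally correctly learnable with any fixed number of anomalies (Theorem 5). For behaviorally correct learners, a semantically converging sequence can achieve more than an informant. We leave open an exact description of its value in that setting.
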